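# Relabelling the Domain of the *all_different* Predicate So That Its Facets Enforce It

Claude

*Autonomous unpublished manuscript*

The facets of the convex hull of the "*all_different*" predicate need not force the variables to differ, even when each variable is restricted to the domain. Whether they do depends on the integers that label the values. For $n$ variables sharing $n$ values, it is shown that the smallest range of labels for which they do is $\Theta(n^4)$. More generally, the smallest range is $\Theta(bn^3)$, for $1\le b<n$, if the facets have to be correct only on feasible instances that confine each variable to at most $b+1$ consecutive values. It is also proved that, with integer labels of range $L$, enforcing the unrestricted predicate by linear inequalities in the original variables takes at least $2^{n-o(n)}/L$ of them.

(*Constraint Satisfaction; all_different Predicate; Facets; Lower Bounds; Subset Sums*)

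## 1. Introduction

Williams and Yan (2001) give two Integer Programming (IP) formulations of the *all_different* predicate, each with quadratically many additional 0-1 variables. They then project these variables out and describe the facets of the convex hull. A Constraint Satisfaction (CS) solver already maintains the condition that each variable lies in its domain. One can therefore ask whether the facets and the domains together represent the predicate, with no 0-1 variables at all.

We consider $n\ge2$ variables with a common domain of integers $A=\{a_1<\cdots<a_n\}$, whose *width* is $a_n-a_1$. The feasible points are the permutations of $a=(a_1,\ldots,a_n)$. Their convex hull is given (Rado 1952) by

$$\sum_{i=1}^n x_i=\sum_{i=1}^n a_i, \tag{1}$$

$$\sum_{i\in S}x_i\ge a_1+\cdots+a_{|S|},\quad \emptyset\ne S\subsetneq\{1,\ldots,n\}. \tag{2}$$

A *false solution* is a point of $A^n$ that satisfies (1) and (2) and has two equal entries. We call $A$ *exact* if it has no false solution. We call it *$b$-exact* if it has no false solution $(a_{t_1},\ldots,a_{t_n})$ with $|t_i-i|\le b$ for all $i$. Thus "exact" means "$(n-1)$-exact."

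Williams and Yan label the values by consecutive integers. The labels make no difference to the predicate, but they do affect exactness. We prove that **the narrowest $b$-exact domain has width $\Theta(bn^3)$, uniformly for $1\le b\le n-1$.** Since a false solution lies in the convex hull, the lower bound also applies to any convex constraints valid for all permutations, with any number of additional continuous variables.

We know of no earlier study of this question. The closest results are in additive number theory.

- A set is *non-averaging* if no member is the mean of some of the others. Pham and Zakharov (2024) show that such a set of size $n$ has width at least $n^{4-o(1)}$. In a $b$-exact domain, any $b+1$ consecutive values form a non-averaging set. This gives the lower bound $nb^{3-o(1)}$.
- Conlon et al. (2021) show that two subsets of $\{1,\ldots,N\}$ of size at least $C\sqrt N$ have a common nonzero subset sum. Applied to the differences $a_{j+1}-a_j$, this gives $\Omega(n^3)$, which is the case $b=1$ of our bound.

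Our bound removes the $o(1)$ for exact domains, and is larger than both by a power of $n$ for intermediate $b$. At $b=n^{2/3}$, for example, it is $n^{11/3}$ instead of $n^3$. Our labels are those of the parabola construction that Bosznay (1989) used for non-averaging sets. What we add to that construction is the stronger property of exactness.

Section 2 contains examples. Section 3 gives the construction and bounds the number of inequalities that any relabelling can save. Section 4 proves the lower bound on the width.

## 2. Examples of Exact and Inexact Domains

### 2.1. Consecutive Integers

For $A=\{0,1,2\}$ the point $(1,1,1)$ is a false solution. For the same reason, no domain of three or more consecutive integers is even 1-exact.

### 2.2. Powers of Two

For $A=\{1,2,4,\ldots,2^{n-1}\}$, equation (1) alone enforces the predicate. Two equal terms could be merged, and $2^n-1$ is not a sum of fewer than $n$ powers of two. This familiar device needs exponential width.

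### 2.3. Time Windows

Suppose that $n$ tasks must take different periods, and that each task has a window of at most $b+1$ consecutive periods. If the instance is feasible, we can number the tasks so that window $i$ contains $a_i$. For a $b$-exact domain, the windows together with (1) and (2) then admit only the feasible timetables.

Conversely, a false solution with $|t_i-i|\le b$ is admitted by the feasible instance whose $i$th window has ends $a_i$ and $a_{t_i}$. So $b$-exactness is precisely correctness on all such instances.

### 2.4. More Values than Variables

If the domain has a further value $a_{n+1}>a_n$, then $(a_2,a_2,a_3,\ldots,a_n)$ lies between the feasible points $(a_1,a_2,\ldots,a_n)$ and $(a_{n+1},a_2,\ldots,a_n)$. No labelling prevents this. Adding a dummy variable for each surplus value returns us to the case studied here.

## 3. Formulations of the "*all_different*" Predicate without 0-1 Variables

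**THEOREM 1.** *Let $1\le b\le n-1$, and let $M$ be an integer with*

$$M>\min\{bn^2/4,\ n(n^2-1)/24\}.$$

*Then the values $a_j=Mj+j(j-1)/2$, $j=1,\ldots,n$, form a $b$-exact domain.*

PROOF. The function $\varphi(t)=Mt+t(t-1)/2$ is increasing and strictly convex on $[1,n]$. Hence $\sum_i\varphi^{-1}(x_i)$ is strictly concave, and it has the same value at every permutation of $a$. A false solution $x=(a_{t_1},\ldots,a_{t_n})$ is a proper convex combination of permutations. Therefore the integer $E=\sum_i(t_i-i)$ is at least 1.

Expanding $\varphi$ about $\mu=(n+1)/2$ turns (1) into

$$\varphi'(\mu)E=\tfrac12\sum_i(i-\mu)^2-\tfrac12\sum_i(t_i-\mu)^2 .$$

The left side exceeds $M$. The right side is at most $n(n^2-1)/24$. If $|t_i-i|\le b$ for all $i$, it is also at most $\sum_i(i-\mu)(i-t_i)\le bn^2/4$. This contradicts the choice of $M$. ∎

In particular there are exact domains of width $(1/24+o(1))n^4$. The system (1), (2) can be written with $O(n\log n)$ inequalities and continuous variables by means of a sorting network (Goemans 2015, Kaibel and Pashkovich 2011). The predicate then has a representation of that size whose only discrete conditions are $x_i\in A$.

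EXAMPLE 1. For $n=10$ and $M=42$ we obtain the exact domain

$$\{42,85,129,174,220,267,315,364,414,465\}.$$

In the original variables, Theorem 1 uses $2^n$ inequalities and polynomial width. Section 2.2 uses two inequalities and width $2^{n-1}-1$. The next result shows that both are optimal up to a factor $2^{o(n)}$. Its proof counts the infeasible points that one inequality can remove, as do the bounds of Kaibel and Weltge (2015) for IP models without additional variables.

**THEOREM 2.** *Let $A$ be any set of $n$ integers, of width $L$. If the solutions in $A^n$ of $m$ linear inequalities in $x_1,\ldots,x_n$ are exactly the permutations of $a$, then*

$$mL\ge 2^{\,n-O(\sqrt n\log n)}.$$

PROOF. Let $d=\lceil\sqrt n\,\rceil$, and let $w$ be the least multiple of $d$ with $2^w>(d+1)^d(nL+1)$. Then $w=\log_2L+O(\sqrt n\log n)$, so we may assume that $w\le n-2$. Put $s=\lfloor(n-w)/2\rfloor$, and divide $a_{s+1},\ldots,a_{s+w}$ into runs of $d$ consecutive values. There are at most $d$ runs.

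Two different subsets of these $w$ values have the same sum and the same number of members in each run. Cancel their common members, and replace the rest of the first by the rest of the second, run by run. This turns $a$ into a point $x\in A^n$ that satisfies (1) and has a repeated entry.

Suppose that $x$ violates (2) for a set $S$ of size $h$. Then $s<h<s+w$. With $c=a_h$ and $y^+=\max\{y,0\}$, the violation reads

$$\sum_{i\in S}(x_i-c)^++\sum_{i\notin S}(c-x_i)^+<\Delta,$$

where, by (1),

$$\Delta=\sum_i\big[(c-x_i)^+-(c-a_i)^+\big]=\sum_i\big[(x_i-c)^+-(a_i-c)^+\big].$$

Entries moved only within their runs, so $\Delta\le d(c-a_{s+1})$ and $\Delta\le d(a_{s+w}-c)$. Hence $S$ omits fewer than $d$ of the first $s$ indices and contains fewer than $d$ of the last $s$. Its intersection with these $2s$ indices is thus one of at most $n^{2d}$ sets, each of a size $j$ with $|j-s|<d$. For such $j$ we have $\binom{2s}{j}\ge4^sn^{-d-1}$.

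Now permute $x$ uniformly at random. Conditioning on $j$ shows that a fixed inequality (2) is violated with probability at most $n^{3d+1}4^{-s}$. Any inequality valid for all permutations of $a$ follows from (1) and $n-1$ of the inequalities (2), as one sees by sorting its coefficients and summing by parts. Every permutation of $x$ must be cut off, so $mn^{3d+2}\ge4^s\ge2^{n-w-1}$. ∎

## 4. The Narrowest Exact Domains

A *system* is a sequence $B_1,\ldots,B_t$ of nonempty finite sets of integers, called *blocks*. Its elements are ordered first by block and then by value. Its *gaps* are the differences between consecutive elements of a block, listed in this order.

A *contraction* chooses an element $z$, the *pivot*. It sends each element to an element of the same block that lies between the original element and $z$, inclusive. Some element must move, and the displacements must sum to zero. A system without a contraction is *rigid*. Rigidity is preserved by deleting elements, translating blocks separately, and dividing by a common positive factor.

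A sequence $d_1,\ldots,d_n$ of numbers or vectors is *unbalanced* if, for every $i$, no nonempty subsequence of $d_1,\ldots,d_i,-d_{i+1},\ldots,-d_n$ has sum zero.

**LEMMA 1.** *Disjoint runs of $b+1$ consecutive values of a $b$-exact domain, taken in order, form a rigid system. In a rigid system the gaps are unbalanced, and the positive differences within blocks are all distinct.*

PROOF. A contraction of the runs turns $a$ into a point $x$ that satisfies (1), with each $x_i$ between $a_i$ and $z$. For $c\le z$ we have $\sum(c-x_i)^+\le\sum(c-a_i)^+$ term by term. For $c>z$ the same inequality follows from (1) and $(x_i-c)^+\le(a_i-c)^+$. Taking $h=|S|$ and $c=a_h$ gives

$$\sum_{i\in S}x_i\ge hc-\sum_i(c-x_i)^+\ge a_1+\cdots+a_h .$$

Since $\sum|x_i-z|<\sum|a_i-z|$, the point $x$ is not a permutation of $a$. This contradicts $b$-exactness.

Suppose that some gaps up to the $i$th have the same sum as some later gaps. Move the lower end of each of the former to its upper end, and the upper end of each of the latter to its lower end. This is a contraction, with the upper end of the $i$th gap as pivot.

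Finally, let two pairs have $u'-u=v'-v>0$, with $u$ before $v$. If they lie in different blocks, move $u$ to $u'$ and $v'$ to $v$. Otherwise move $u$ to $\min\{u',v\}$ and $v'$ to $\max\{u',v\}$. Both are contractions. ∎

### 4.1. Subsets with Sum Zero

Write $\sigma(X)$ for the sum of a set $X$, $\Sigma(X)$ for its set of subset sums, and $jX$ for its $j$-fold sumset. Put $X^\pm=X\cup(-X)\cup\{0\}$. A *progression of rank $\rho$* is a set

$$\{y_1v_1+\cdots+y_\rho v_\rho:\ y_i\in\mathbb Z,\ |y_i|\le N_i\},$$

where the $N_i$ are positive integers. Its *volume* is $\prod(2N_i+1)$. We use two published results.

**(NV)** (Nguyen and Vu 2011, Theorem 3.2, with exponent 28.) There are constants $C_0,\rho_0\ge1$ as follows. Let $Z\ne\{0\}$ be a finite subset of a torsion-free abelian group with $0\in Z$, and let $|jZ|\le j^{28}|Z|$ for an integer $j\ge2$. Then $Z$ lies in a progression of some rank $\rho\le\rho_0$ and volume at most $C_0j^{-\rho}|jZ|$.

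**(L)** (Lev 2010, Corollary 1.) Let $Z_1,\ldots,Z_h\subseteq\{0,\ldots,l\}$ each have at least $\nu\ge3$ elements, and let none lie in an arithmetic progression of difference greater than 1. If $h\ge2\lceil(l-1)/(\nu-2)\rceil$, then $Z_1+\cdots+Z_h$ contains $h(\nu-1)$ consecutive integers.

For a finite $X\subset\mathbb Z^r$ spanning $\mathbb R^r$, let $\Lambda$ be the lattice that it generates and $D$ the index of $\Lambda$ in $\mathbb Z^r$. Put

$$K=\operatorname{conv}(X^\pm),\qquad W=W(X)=\operatorname{vol}(K)/D .$$

The next lemma follows the approach of Szemerédi and Vu (2006) and Conlon et al. (2023), but avoids the logarithmic loss in the latter's structure theorem. Its greedy step goes back to Erdős and Heilbronn (1964).

**LEMMA 2.** *For each $\gamma\in(0,1)$ there are $\kappa,m_0\ge1$ and $\delta\in(0,1/8]$ as follows. Let $r\in\{1,2\}$, and let $X\subseteq Y$ be finite subsets of $\mathbb Z^r$. Suppose that $X$ spans $\mathbb R^r$, $m=|X|\ge m_0$ and $W\le m^5$. Let $k$ be an integer with $\sqrt m\le k\le m/(2\kappa)$, and let $\|\cdot\|$ be the norm with unit ball $kK$. Suppose that*

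$$\|\sigma(Y)\|\le1,\qquad D\|y\|\le\delta\ \text{ for all } y\in Y\setminus X, \tag{3}$$

*and that no nonempty subset of $Y$ has sum zero. Then all but at most $\kappa k$ elements of $X$ lie in a progression of some rank $\rho$ and volume at most $\gamma k^{r-\rho}W$.*

PROOF. Assume that there is no such progression. In Steps 1–3 we use a basis of $\Lambda$ in which $X$ lies in a box $B=\prod[-N_i,N_i]$, with positive integers $N_i$ and $\prod N_i\le W$.

For $r=1$ such a basis is immediate. For $r=2$ take a basis $v_1,v_2$ attaining the successive minima $\lambda_1,\lambda_2$ of $K$. For $x\in X$, the parallelogram with vertices $\pm x,\pm v_2/\lambda_2$ lies in $K$, so $|x_1|\le\lambda_2W/2$. Likewise $|x_2|\le\lambda_1W/2$. Minkowski's second theorem gives $\lambda_1\lambda_2W\le4$, and the bound follows.

*Step 1: many subset sums.* Put $\tau=\gamma k^rW/(2C_0)$. We build a subset of $X$, one element at a time, until its set $S$ of subset sums has size at least $\tau$. Let $X'$ be the set of unused elements, and suppose that $|X\setminus X'|\le\kappa k$ and $|S|<\tau$. Put

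$$j=\big\lceil\max\{m^{1/4},\ k(|S|/\tau)^{1/\rho_0}\}\big\rceil\le k .$$

We claim that some $x\in X'$ has $|(S+x)\setminus S|>|S|/(2j)$.

Suppose not. The function $y\mapsto|(S+y)\setminus S|$ is even and subadditive, so $|(S+y)\cap S|\ge|S|/2$ for all $y\in jX'^\pm$. Since $\sum_y|(S+y)\cap S|=|S|^2$, we get $|jX'^\pm|\le2|S|\le m^7\le j^{28}$. By (NV), $X'$ lies in a progression of rank $\rho$ and volume at most

$$2C_0|S|j^{-\rho}\le2C_0|S|(k/j)^{\rho_0}k^{-\rho}\le\gamma k^{r-\rho}W,$$

contrary to assumption.

We add such an $x$ at each step. While $2^{-i-1}\tau\le|S|<2^{-i}\tau$, at most $2\lceil\max\{m^{1/4},k2^{-i/\rho_0}\}\rceil$ steps are taken. Summing over the $O(\log m)$ values of $i$ gives at most $C_1k$ steps, for an absolute integer constant $C_1$.

By repetition we obtain $\lfloor\kappa/C_1\rfloor$ disjoint subsets of $X$, each of size at most $C_1k$. The subset sums of each occupy a fraction at least $\eta=\gamma/(18C_0C_1^2)$ of the lattice points of $C_1kB$. Steps 2 and 3 use a number of these subsets that is bounded in terms of $\gamma$, and this determines $\kappa$.

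*Step 2: a full grid.* Fix axis $i$ and put $l=2C_1kN_i$. Each of our sets of subset sums has at least $\eta l$ points on some line parallel to this axis. The greatest common divisor of their differences is at most $2/\eta$. Select $\lceil6/\eta\rceil$ sets with the same divisor, translate and divide by it, and apply (L). The sum of the selected sets contains at least $3l$ equally spaced points along the axis. Their spacing divides $q=\lfloor2/\eta\rfloor!$.

Doing this for each axis, with different subsets, gives a set $G\subseteq X$ of size at most $C_2k$, where $C_2=C_2(\gamma)$, and a point $u\in\Lambda$ with

$$\Sigma(G)\supseteq u+(q\Lambda\cap2kB).$$

By taking complements in $G$, the same holds with $\sigma(G)-u$ in place of $u$.

*Step 3: centering the grid.* Construct many disjoint sets $G_i$ of this kind. Their offsets $o_i=u_i-\sigma(G_i)/2$ lie in $C_2kB$. By the pigeonhole principle we can find $G_1,\ldots,G_{2q}$ that agree in $u_i$ and in $\sigma(G_i)$ modulo $q\Lambda$, and whose offsets differ by elements of $(k/q)B$. Let $R$ be their union. The point

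$$u=\sum_{i\le q}u_i+\sum_{i>q}(\sigma(G_i)-u_i)$$

lies in $q\Lambda$, and $u-\sigma(R)/2=\sum_{i\le q}(o_i-o_{q+i})\in kB$. Since $\Sigma(R)\supseteq u+(q\Lambda\cap2kB)$ and $K\subseteq B$,

$$\Sigma(R)\supseteq q\Lambda\cap\big(\sigma(R)/2+kK\big). \tag{4}$$

*Step 4: a zero sum.* Put $\delta=1/(8q^2)$, and take $m_0$ large enough that $1/k\le\delta$. Every element of $Y$ then has norm at most $\delta$. Any $N$ elements of an abelian group of order $N$ include a nonempty subfamily with sum zero. So there is a nonempty $Y_0\subseteq X\setminus R$ with $|Y_0|\le q^2$ and $\sigma(Y_0)\in q\Lambda$.

Let $Y'=Y\setminus(R\cup Y_0)$. A vertex of the polytope

$$\Big\{\xi\in[0,1]^{Y'}:\ \sum_y\xi_y\,y=\sigma(Y')/2\Big\}$$

has at most two fractional entries. Rounding it gives $Y_1\subseteq Y'$ with $\|\sigma(Y_1)-\sigma(Y')/2\|\le\delta$.

Let $Y_2$ be a maximal subset of $Y_1$ with sum in $q\Lambda$. Then $Y_1\setminus Y_2$ has fewer than $q^2D$ elements, and fewer than $q^2$ of them lie in $X$. By (3), its sum has norm at most $2q^2\delta$. Thus $s=\sigma(Y_0\cup Y_2)$ lies in $q\Lambda$, and

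$$\Big\|s+\frac{\sigma(R)}2\Big\|=\Big\|\frac{\sigma(Y)}2+\frac{\sigma(Y_0)}2+\sigma(Y_2)-\frac{\sigma(Y')}2\Big\|\le\frac12+\frac{q^2\delta}2+\delta+2q^2\delta<1 .$$

By (4), some subset of $R$ has sum $-s$. Together with $Y_0\cup Y_2$ it forms a nonempty subset of $Y$ with sum zero, a contradiction. ∎

### 4.2. Unbalanced Paths in the Plane

A strictly convex lattice arc with $n$ edges needs area of order $n^3$ (compare Jarník 1926). We obtain the same order with the unbalanced condition in place of convexity.

**LEMMA 3.** *There is $c_1>0$ as follows. Let $P=[-N_1,N_1]\times[-N_2,N_2]$, with positive integers $N_i$, contain $V$ integer points. Let $p_0,\ldots,p_n\in P\cap\mathbb Z^2$ and $d_j=p_j-p_{j-1}$. Suppose that $d_1,\ldots,d_n$ is unbalanced and that some linear function $e$ is positive on every $d_j$. Then $V\ge c_1n^3$.*

PROOF. Take the constants of Lemma 2 for $\gamma=1/2$, and put $\beta=6/\delta$. It suffices to rule out $V\le\varepsilon n^3$ for a small fixed $\varepsilon$ and all large $n$. The $d_j$ are distinct. Changing their signs affects neither $K$, $\Lambda$ and $W$ nor membership of a progression.

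We shall find a set $X_0$ of at least $n/8$ of the $d_j$, spanning a space of dimension $r$, with $W(X_0)\le16\varepsilon n^2$ and the following property. (If $r=1$, we identify the integer points of the line with $\mathbb Z$.)

> $(*)$ Every $X\subseteq X_0$ with $|X_0\setminus X|\le n/40$ spans the same space. If $\sqrt n\le k\le n/2$ and $k^2W(X)\ge\beta^2V$, then there are a set $Y\supseteq X$ of the $d_j$ in this space and an index $i$ such that (3) holds after the $d_j$ with $j>i$ are negated.

We first show that this gives a contradiction. Every such $X$ has $|X|\ge n/10$ and $W\ge|X|/2\ge n/20$; for $r=2$ this follows from Pick's theorem. Put

$$k=\big\lceil\beta\max\{W/n,\ (\varepsilon n^3/W)^{1/2}\}\big\rceil\ \ge\ \varepsilon^{1/3}n^{2/3}\ \ge\ \sqrt n .$$

Consider any sequence of values of $W$ in $[n/20,16\varepsilon n^2]$, each at most half its predecessor. The corresponding values of $k$ sum to $O(\beta\sqrt\varepsilon\,n+\log n)$. We choose $\varepsilon$ so that this is at most $n/(40\kappa)$.

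Starting from $X=X_0$, apply Lemma 2 by means of $(*)$. There is no zero sum, because the sequence is unbalanced. Let $X'$ be the part of $X$ in the resulting progression. A rank $\rho>r$ is impossible, since the volume would be at most $W/(2k)\le n/(2\beta)<n/10\le|X'|$. As $X'$ still spans, $\rho=r$ and the generators are independent. Hence $W(X')$ is at most the volume, which is at most $W(X)/2$.

We can repeat this indefinitely, because the total loss never exceeds $n/40$ elements. That contradicts $W\ge n/20$. It remains to find $X_0$.

*Case 1: some line through the origin contains at least $n/4$ of the $d_j$.* These are positive multiples $t_jv$ of a primitive vector $v$. The half-open segments $[p_{j-1},p_j)$ are disjoint, and each contains $t_j$ integer points of $P$. So $\sum t_j\le\varepsilon n^3$, and at least $n/8$ of these vectors have $t_j\le8\varepsilon n^2$. Let them form $X_0$.

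For $(*)$ take $Y=X$. As $i$ increases, the signed sum goes from $-\sigma(X)$ to $\sigma(X)$ by steps lying in $2K$. It therefore lies in $K$ for some $i$.

*Case 2: there is no such line.* Consider the chord of $P$ on the line $e=0$. Choose a linear function $f$ that is constant on a supporting line at an end of this chord, scaled so that the coordinates $(e,f)$ preserve area. Let $\ell$ and $H$ be the widths of $P$ in these coordinates. The chord has length $H$, so $\ell H\le2\operatorname{area}(P)\le2V$.

Let $X_0$ consist of the $d_j$ with $e(d_j)\le2\ell/n$. There are at least $n/2$ of them, so every $X$ in $(*)$ spans the plane. Since $|f(d_j)|\le H$, we have $W(X_0)\le8\ell H/n\le16\varepsilon n^2$.

Take $X$ and $k$ as in $(*)$. Let the boundary of $kK$ meet the positive axes at $(\alpha,0)$ and $(0,T)$. Let $z$ maximize $f$ on $kK$, and put $F=f(z)\ge T$. We have $|e|\le\ell$ on $kK$, and central chords are longest. So the area of $kK$ is at most $4\ell T$ and at most $4\alpha F$. This area equals $k^2WD\ge\beta^2D\ell H/2$. Therefore

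$$DH\le\delta^2T/4,\qquad D\ell H\le\delta^2\alpha F/4. \tag{5}$$

Call $d_j$ *long* if $d_j\notin X$ and $e(d_j)>\delta\alpha/(2D)$. Let $Y$ consist of the vectors that are not long. For $y\in Y\setminus X$,

$$D\|y\|\le De(y)/\alpha+DH/T\le\delta .$$

Members of $X$ have norm at most $1/k\le\delta$.

Let $s_i$ be the sum of the members of $Y$ among $d_1,\ldots,d_i$. It equals $p_i-p_0$ minus at most $2D\ell/(\delta\alpha)$ long vectors. By (5),

$$|f(s_i)|\le H+2D\ell H/(\delta\alpha)\le\delta F .$$

Write each vector as $y=\xi(y)(\alpha,0)+\zeta(y)z$. Then $\zeta=f/F$, $|\zeta(y)|\le\|y\|$ and $|\xi(y)|\le2\|y\|$. The signed sum of $Y$ is $U_i=2s_i-s_n$, and $|\zeta(U_i)|\le3\delta$ for all $i$. Also $U_0=-U_n$, and $\xi(U_i)$ changes by at most $4\delta$ at each step. So $|\xi(U_i)|\le2\delta$ for some $i$. For this $i$ we have $\|U_i\|\le5\delta<1$, which proves $(*)$. ∎

### 4.3. The Width of a Rigid System

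**LEMMA 4.** *There is $c_2>0$ such that, if a rigid system has $t$ blocks, each of width at most $w$, and $g\ge t$ gaps, then $w\ge c_2g^4/t^2$.*

PROOF. Take the constants of Lemma 2 for $\gamma=1/1250$. Let $C\ge5$ be a sufficiently large constant, and then let $c_2\le1$ be sufficiently small.

The gaps sum to at most $tw$. Placing their partial sums on a coordinate axis and using Lemmas 1 and 3 gives $9tw\ge c_1g^3$. This proves the claim for $g\le Ct$. For $g>Ct$ we use induction on $g$, and we may assume that $w<g^4$.

Choose a pivot with $\lfloor g/2\rfloor$ gaps before it. The *anchor* of a block is its element nearest to the pivot in the order of the system. Moving each other element to its anchor gives $g$ displacements, which are distinct by Lemma 1. At least $\lfloor g/2\rfloor$ of them have each sign. By rigidity, no nonempty subset of them has sum zero.

Take all the displacements of the sign whose total is smaller in absolute value. Add displacements of the other sign until the sum vanishes or changes sign. The resulting set $X$ has $m\ge\lfloor g/2\rfloor$ elements, $\sigma(X)\in K$ and $W\le2w\le m^5$.

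Apply Lemma 2 with $Y=X$ and $k=\lfloor m/(2\kappa)\rfloor\ge g/(10\kappa)$. At least $g'=\lceil g/5\rceil$ displacements lie in a progression $Q$ of rank $\rho$ and volume

$$V'\le2\gamma k^{1-\rho}w .$$

Keep the anchors and $g'$ of the corresponding elements. This is a rigid system with $t$ blocks and $g'$ gaps, where $t\le g'<g$. Each block lies in a translate of $Q$.

If $\rho=1$, translate the anchors to zero and divide by the positive generator of $Q$. Induction gives $w/625\ge V'\ge c_2(g/5)^4/t^2$, as required.

If $\rho=2$, represent the difference between each element and its anchor by a point of the box defining $Q$. The gaps become vectors of $\mathbb Z^2$, on which $e(y)=y_1v_1+y_2v_2$ takes the original gap values. These vectors are therefore unbalanced. Their partial sums lie in $2t$ times the box. Lemma 3 gives

$$c_1(g/5)^3\le4t^2V'\le4t^2w/k,$$

so $w\ge c_1g^4/(5000\kappa t^2)$.

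If $\rho\ge3$, the positive differences within blocks are distinct, lie in $2Q$, and number at least $g'^2/(2t)$. Hence

$$g^2/(50t)\le2^\rho V'\le8w/k^2,$$

so $w\ge g^4/(40000\kappa^2t)$. In the last two cases the claim holds by the choice of $c_2$. ∎

Theorem 1 and Lemma 4 combine to give the main result.

**THEOREM 3.** *There are absolute constants $c,C>0$ such that, for all $n\ge2$ and $1\le b\le n-1$, the least width $L$ of a $b$-exact domain of $n$ integers satisfies*

$$c\,bn^3\le L\le C\,bn^3 .$$

*In particular, the least width of an exact domain is $\Theta(n^4)$.*

PROOF. The upper bound is Theorem 1 with the least admissible $M$. For the lower bound, take $T=\lfloor n/(b+1)\rfloor\ge n/(4b)$ disjoint runs of $b+1$ consecutive values. The narrowest $t=\lceil T/2\rceil$ of them have width at most $2L/T$. By Lemma 1 they form a rigid system with $tb$ gaps. Lemma 4 gives $2L/T\ge c_2t^2b^4$. Hence $L\ge c_2T^3b^4/8\ge c_2bn^3/512$. ∎

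## 5. Conclusion and Further Work

Labels of $4\log_2n+O(1)$ bits allow the facets of the *all_different* predicate to replace its 0-1 variables, provided that the solver enforces the domains. Shorter integer labels do not, whatever valid convex constraints are used. For every domain of subexponential width, $2^{n-o(n)}$ inequalities are needed in the original variables.

The constant in our lower bound is very small, and we do not claim that $1/24$ is the best constant in the upper bound. Two questions remain: (i) whether the least exact width is asymptotic to a constant times $n^4$, and (ii) whether some domain of polynomial width has an exact linear representation with continuous auxiliary variables and $o(n\log n)$ inequalities.
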